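# The Critical Exponent for Blow-Up in the Adjoint Training of Neural PDEs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A neural network in the source term of a partial differential equation (PDE) is usually calibrated by gradient descent, with the gradient supplied by an adjoint PDE. This requires every model visited during training to have a solution on the whole observation window. We ask whether training can itself drive the model into blow-up. For heat equations in $d$ dimensions with a Sobolev subcritical focusing nonlinearity of degree $p$, trained with the least squares loss, the answer changes at $p=1+4/d$. Up to and including this exponent, infinite-width training never breaks down, for any bounded target, even though the loss need not control blow-up. Above it, training can break down in finite time for an open set of targets. This happens for every kernel in our class, for sufficiently wide finite networks, and for targets generated by a network. For the $L_r$ loss the threshold is $1+2r/d$.

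## 1 Introduction

Many models in scientific machine learning keep a known PDE and represent its unresolved terms by a neural network (NN). The network is fitted to data by optimizing through the PDE, at the cost of one forward and one adjoint solve per gradient [20]. Sirignano, MacArt and Spiliopoulos [21] analyzed this method for linear elliptic equations. Riedl, Sirignano and Spiliopoulos [19] treated semilinear parabolic equations whose nonlinearity has bounded first and second derivatives. They proved that the infinite-width training dynamics exist for all training times and that the PDE solution converges weakly to the target. The more recent analysis of residual-based training in [22] also assumes that the nonlinearity has bounded derivatives.

Under such hypotheses no bounded source can cause blow-up. The nonlinear experiment in [19, Section 3] is different. With the signs as printed there, it concerns
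$$\partial_tu-0.01\Delta u=u^3-u+g$$
on a rectangle, and solutions of this equation blow up when $g$ is large. The loss is therefore defined on only part of the parameter space. This suggests the following question.

*If the untrained model has a bounded solution and the data are bounded, can adjoint gradient descent drive the model into blow-up?*

We answer it for
$$\partial_tu-\Delta u-q(u)=g\ \text{ in }D_T=(0,T)\times D,\qquad u=0\ \text{ on }[0,T]\times\partial D,\qquad u(0,\cdot)=f,\tag{1.1}$$
where $D\subset\mathbb R^d$ and $q(s)=|s|^{p-1}s+q_0(s)$ with $q_0$ globally Lipschitz. We call $g\in L_\infty(D_T)$ *admissible* if the solution $u[g]$ exists and is bounded on $D_T$. Given a target $h\in L_\infty(D_T)$ and $r\ge2$, the loss of an admissible source is
$$\mathcal J(g)=\frac1r\int_{D_T}|u[g]-h|^r.\tag{1.2}$$
The case $r=2$ is that of [19]. With $\ell(s)=|s|^{r-2}s$, the adjoint $\widehat u[g]$ solves
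$$-\partial_t\widehat u-\Delta\widehat u-q'(u[g])\widehat u=\ell(u[g]-h)\tag{1.3}$$
with zero lateral and terminal data.

The network and its training are as in [19]. Write $\xi=(t,x)$ and $\theta^i=(c^i,w^i)\in\mathbb R\times\mathbb R^{d+2}$. For $\beta\in(1/2,1)$, let
$$g^N_\theta(\xi)=N^{-\beta}\sum_{i=1}^Nc^i\sigma\big(w^i\cdot(\xi,1)\big),\qquad \frac d{d\tau}\theta_\tau=-N^{2\beta-1}\nabla_\theta\mathcal J(g^N_{\theta_\tau}),\tag{1.4}$$
with the $\theta^i_0$ drawn independently from $\mu_0$. A learning rate $\alpha_\tau>0$ with $\int_0^\infty\alpha_\tau\,d\tau=\infty$ only reparametrizes the training time $\tau$, so we omit it. Put
$$\Phi(\xi;c,w)=\nabla_{(c,w)}\big[c\,\sigma(w\cdot(\xi,1))\big],\qquad B(\mu)(\xi,\xi')=\int\Phi(\xi;\cdot)\cdot\Phi(\xi';\cdot)\,d\mu.$$
Let $T_B$ be the integral operator with kernel $B$, and $\mu^N_\tau$ the empirical measure of the neurons. Then
$$\frac d{d\tau}g^N_{\theta_\tau}=-T_{B(\mu^N_\tau)}\widehat u[g^N_{\theta_\tau}].\tag{1.5}$$
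With $B_0=B(\mu_0)$, the infinite-width dynamics are
$$\frac d{d\tau}g^*_\tau=-T_{B_0}\widehat u[g^*_\tau],\qquad g^*_0=0.\tag{1.6}$$
We write $u^N_\tau,\widehat u^N_\tau$ and $u^*_\tau,\widehat u^*_\tau$ for the corresponding states and adjoints. The maximal times for which the two dynamics exist and remain admissible are $\mathcal T^N$ and $\mathcal T^*$. We say that training *breaks down* if its maximal time is finite. The assumptions of Section 2.1, which include $(d-2)p<d+2$, hold throughout.

**Theorem 1.1 (No breakdown up to the critical exponent).** *Let $p\le1+2r/d$ and $h\in L_\infty(D_T)$.*

1. *$\mathcal T^*=\infty$.*
2. *For every $\mathcal T<\infty$ and $\varepsilon>0$, with probability tending to one as $N\to\infty$, we have $\mathcal T^N>\mathcal T$ and $\sup_{\tau\le\mathcal T}\|u^N_\tau-u^*_\tau\|_\infty\le\varepsilon$.*
3. *Suppose $\sigma'>0$. For any width $N$ and any admissible initialization, $\mathcal T^N<\infty$ is possible only if both $\max u^N_\tau\to+\infty$ and $\min u^N_\tau\to-\infty$ as $\tau\uparrow\mathcal T^N$.*

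**Theorem 1.2 (Breakdown above the critical exponent).** *Let $p>1+2r/d$, and fix any $q,\sigma,\mu_0$ satisfying the assumptions. Let $D$ be the ball of sufficiently small radius $R$ about the origin, $T=R^2$ and $f=0$. Then there are $\mathcal T_0<\infty$ and a nonempty open set $\mathcal O\subset L_\infty(D_T)$ such that, for every $h\in\mathcal O$,*
$$\mathcal T^*\le\mathcal T_0\qquad\text{and}\qquad\lim_{N\to\infty}\mathbb P(0<\mathcal T^N\le\mathcal T_0)=1.$$
*As $\tau\uparrow\mathcal T^*$, we have $\|u^*_\tau\|_\infty\to\infty$, while $\|\widehat u^*_\tau\|_{L_1}$ stays bounded and the loss decreases to a positive limit. The set $\mathcal O$ contains targets $h=u[g]$ for which $g$ is a finite network.*

The mechanism behind Theorem 1.1 also restricts the behavior for large training times. Let $\mathcal H$ be the reproducing kernel Hilbert space of $B_0$.

**Theorem 1.3 (Long-time alternative).** *Let $p\le1+2r/d$. Either $\|g^*_\tau\|_{\mathcal H}\to\infty$, or $h=u[g^\dagger]$ for an admissible $g^\dagger\in\mathcal H$ and*
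$$\|g^*_\tau-g^\dagger\|_\infty+\|u^*_\tau-h\|_\infty\to0,\qquad\mathcal J(g^*_\tau)=o(1/\tau).$$

### 1.1 Contributions

Theorems 1.1 and 1.2 identify the exact exponent, including the endpoint, up to which infinite-width adjoint training is always well posed. The cubic experiment of [19] has $d=2$, $r=2$ and $p=3$, so it lies exactly on the endpoint. In three dimensions, least squares training of the same equation can break down, and the smallest $r$ for which the $L_r$ loss prevents this is $r=3$. Theorem 1.2 also shows that the convergence theorem of [19] becomes false if its growth assumption is dropped, even for realizable data.

Control of explosive equations was studied by Lions [14] and by Amann and Quittner [1]. They obtain optimal controls and optimality conditions from a priori bounds on minimizing sequences. Our question concerns the trajectory of the optimizer, and the monotonicity of the loss cannot settle it. For $p>1+2r/(d+2)$ the loss can stay bounded as the state blows up (Remark 7.3). We show instead that the *gradient* of the loss repels the trajectory. To our knowledge, neither this mechanism nor the resulting threshold has been described before.

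We use several ideas from blow-up theory.

- The type I estimate is due to Giga and Kohn [6] and Giga, Matsui and Sasayama [7]. See [16] for nonconvex domains and [23] for a related use of Morrey-type bounds.
- The Liouville theorem and the ODE behavior that follows from it are due to Merle and Zaag [15]. Section 4 proves the versions we need, uniformly in the source.
- The exponent $d(p-1)/2$ is the usual critical Lebesgue exponent. See [17] for blow-up of the corresponding norm.
- Section 5 is related to estimates on the dependence of the blow-up time on the data [8].
- Section 7 needs a stability property of single-point blow-up. Stability with respect to initial data is known [4, 9]. We prove a weaker property, uniformly in the source, by combining the argument of Friedman and McLeod [5] with an iteration in the manner of Caffarelli [2].

The results have three limitations. We do not decide whether the loss tends to zero in the first alternative of Theorem 1.3. At a fixed finite width we do not exclude simultaneous blow-up of both signs. Finally, Theorem 1.2 proves sharpness on small balls and makes no claim about every domain.

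### 1.2 Organization

Section 2 states the assumptions and outlines the argument. Section 3 collects properties of the network. Sections 4 and 5 study the PDE and its adjoint near blow-up. Theorems 1.1 and 1.3 are proved in Section 6, and Theorem 1.2 in Section 7.

### 1.3 Notation

We set
$$\kappa=\frac1{p-1},\qquad\mathcal M(u)=\int_{D_T}|u|^{p+r-1}.$$
Thus $p\le1+2r/d$ means $d\le2\kappa r$. Balls are denoted by $\mathbb B_\rho(x)$, and $Q_\rho(t,x)=[t-\rho^2,t]\times\overline{\mathbb B_\rho(x)}$. An omitted center is the origin. The norm $\|\cdot\|_{\rm Lip}$ is the supremum norm plus the Lipschitz constant. Solutions are extended by zero outside $D$.

For a solution $u$, let $A=\partial_t-\Delta-q'(u)$. We write $A^{-1}\phi$ for the solution of $Av=\phi$ with zero initial and lateral data.

## 2 Discussion of the Main Results

### 2.1 Assumptions

**Assumption 2.1 (PDE).**

- **A1.** $D$ is a bounded convex domain with $C^3$ boundary, or a rectangular box.
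- **A2.** $p>1$ and $(d-2)p<d+2$.
- **A3.** $q_0\in C^1(\mathbb R)$, $q_0(0)=0$, $q_0'$ is bounded, and $q'$ is locally Lipschitz.
- **A4.** $f\in C^2(\overline D)$ vanishes on $\partial D$, and the source $g=0$ is admissible.

**Assumption 2.2 (Network).**

- **B1.** $\sigma$ is nonconstant, and $\sigma,\sigma'$ are bounded and Lipschitz.
- **B2.** Under $\mu_0$, the variable $c$ is bounded, centered and independent of $w$. The variable $w$ has full support and a finite fourth moment.

Assumption 2.2 follows from the network assumptions of [19]. A constant diffusion coefficient can be removed by dilating $x$, which preserves all the network properties proved in Section 3. In the experiment of [19], A4 holds because $|f|\le0.2$ implies $|u[0]|\le0.2$.

### 2.2 Local Well-Posedness of the Training Dynamics

We use standard linear parabolic theory [12, 18] without further comment. This includes the maximum principle, local and global $W^{1,2}_m$ estimates for $m<\infty$, the resulting Hölder estimates for a solution and its gradient, and the Dirichlet semigroup bound
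$$\|\nabla e^{t\Delta}\phi\|_\infty\le Ct^{-1/2}\|\phi\|_\infty.$$
In a box these follow by odd reflection.

By the implicit function theorem, the admissible sources form an open subset of $L_\infty(D_T)$. On this set, $g\mapsto u[g]\in C(\overline{D_T})$ is $C^1$ with derivative $A^{-1}$, and $g\mapsto\widehat u[g]$ is locally Lipschitz. Integration by parts gives
$$d\mathcal J(g)\phi=\int_{D_T}\widehat u[g]\,\phi=\int_{D_T}\ell(u[g]-h)\,A^{-1}\phi.\tag{2.1}$$
Hence (1.4) and (1.6) have unique maximal solutions.

### 2.3 Outline of the Proofs

**Step 1: ODE behavior (Section 4).** Where $|u|$ is large, $\partial_tu$ is close to $|u|^{p-1}u$. It follows that every blow-up solution has $\mathcal M(u)=\infty$ if $p\le1+2r/d$.

**Step 2: Size and direction of the gradient (Section 5).** The sensitivity $A^{-1}\phi$ is a weight of size $1+|u|^p$ times a function that is continuous up to the singularity. By (2.1), the gradient is therefore governed by $\mathcal M(u)$, which is more singular than the loss.

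**Step 3: Repulsion (Section 6).** The kernel couples all singular points, so damping one of them may amplify another. A convexity argument shows that over each late training interval, a suitable average of $|u|^{1-p}$ over these points increases. This is incompatible with blow-up at all of them.

**Step 4: Sharpness (Section 7).** Above the threshold, $\mathcal M$ stays bounded near a radial blow-up solution, also under nonradial perturbations. A large target then overcomes the bounded repulsion.

## 3 Properties of the Neural Network

**Lemma 3.1 (The kernel).** *The space $\mathcal H$ embeds continuously into the Lipschitz functions on $\overline{D_T}$. Every nonzero finite signed measure $\nu$ on $\overline{D_T}$ satisfies $\iint B_0\,d\nu\,d\nu>0$. Finite networks are dense in $C(\overline{D_T})$.*

*Proof.* The map $\xi\mapsto\Phi(\xi;\cdot)\in L_2(\mu_0)$ is bounded and Lipschitz, which gives the embedding. If the double integral vanishes, then $\int\sigma(w\cdot(\xi,1))\,d\nu=0$ for all $w$, by continuity and full support. For bounded nonconstant $\sigma$ this forces $\nu=0$ [10, Theorem 5]. Density follows from the same fact and the Hahn–Banach theorem, as in [3]. ∎

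**Lemma 3.2 (The limit at a breakdown).** *If $\mathcal T^*<\infty$, then $g^*_\tau$ converges in $\mathcal H$ as $\tau\uparrow\mathcal T^*$. If $0<\mathcal T^N<\infty$, then $\theta_\tau$ converges as $\tau\uparrow\mathcal T^N$. In both cases the limiting source is not admissible.*

*Proof.* Since $\langle T_{B_0}v,\phi\rangle_{\mathcal H}=\int v\phi$, equation (1.6) is the gradient flow of $\mathcal J$ in $\mathcal H$. Hence
$$\int_0^{\mathcal T^*}\|\partial_\tau g^*_\tau\|^2_{\mathcal H}\,d\tau\le\mathcal J(0).\tag{3.1}$$
Likewise $\int_0^{\mathcal T^N}|\partial_\tau\theta_\tau|^2d\tau\le N^{2\beta-1}\mathcal J(g^N_{\theta_0})$. The limits exist by the Cauchy–Schwarz inequality. An admissible limit would allow the flow to be continued. ∎

**Lemma 3.3 (Wide networks).** *There is a constant $C_B\ge\|B_0\|_{\rm Lip}$, depending only on $\sigma$, $\mu_0$ and an upper bound for $|\xi|$ on $D_T$, with the following property. Let $K,\varepsilon>0$. With probability tending to one, $\|g^N_{\theta_0}\|_{\rm Lip}\le\varepsilon$, and*
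$$\|B(\mu^N_\tau)-B_0\|_\infty\le\varepsilon,\qquad\|B(\mu^N_\tau)\|_{\rm Lip}\le C_B$$
*for all $\tau<\mathcal T^N$ with $\int_0^\tau\|\widehat u^N_s\|_{L_1}ds\le K$.*

*Proof.* Symmetrization and the contraction inequality [13, Theorem 4.12] give, for each component $j$,
$$\mathbb E\sup_\xi\Big|\sum_ic^i_0w^i_{0,j}\,\sigma'(w^i_0\cdot(\xi,1))\Big|\le C\sqrt N\,(1+\mathbb E|w|^4)^{1/2}.$$
The same bound holds for $\sum_ic_0^i\sigma(w_0^i\cdot(\xi,1))$. Hence $\mathbb E\|g^N_{\theta_0}\|_{\rm Lip}\le CN^{1/2-\beta}$.

Next, $\partial_\tau\theta^i_\tau=-N^{\beta-1}\int\Phi(\cdot;\theta^i_\tau)\widehat u^N_\tau$. Estimating first $c^i$ and then $w^i$ gives $\max_i|\theta^i_\tau-\theta^i_0|\le C_KN^{\beta-1}$. A bound of the same form follows for $\|B(\mu^N_\tau)-B(\mu^N_0)\|_\infty$. Moreover,
$$\|B(\mu)\|_{\rm Lip}\le C\int(1+c^2)(1+|w|)\,d\mu.$$
The law of large numbers now gives the Lipschitz bound. It also gives $B(\mu_0^N)\to B_0$ pointwise, and hence uniformly. ∎

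## 4 Uniform Estimates for the PDE near Blow-Up

Let $\mathcal S(L)$ be the set of solutions of (1.1) on $[0,T)$ that are bounded on $D_{T'}$ for each $T'<T$ and whose data satisfy
$$\|g\|_{\rm Lip}\le L,\qquad q_0\in C^1,\qquad q_0(0)=0,\qquad|q_0'|\le L.$$
Constants in Sections 4 and 5 are uniform over $\mathcal S(L)$. By comparison with an ODE, there is $t_0>0$ such that $|u|\le C$ for $t\le t_0$. In the interior, $\partial_tu$ and $\nabla u$ are locally in $W^{1,2}_m$ and satisfy
$$A\,\partial_tu=\partial_tg,\qquad A\nabla u=\nabla g.\tag{4.1}$$
The *rescaling of $u$ at $(t,x)$ by $\rho$* is $(s,y)\mapsto\rho^{2\kappa}u(t+\rho^2s,x+\rho y)$. The terms $q_0$ and $g$ disappear from its equation as $\rho\to0$.

### 4.1 The Blow-Up Rate

**Lemma 4.1.** *Every $u\in\mathcal S(L)$ satisfies $\|u(t)\|_\infty\le C(T-t)^{-\kappa}$.*

*Proof.* **Step 1: Weighted energy.** For $a\in\overline D$ and $0<b\le T$, put
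$$y=\frac{x-a}{\sqrt{b-t}},\qquad s=-\log(b-t),\qquad v=(b-t)^\kappa u,\qquad\varrho=e^{-|y|^2/4}.$$
Then $v_s=\varrho^{-1}\nabla\cdot(\varrho\nabla v)-\kappa v+|v|^{p-1}v+F$, where $|F|\le Ce^{-s}(1+|v|)$. Define
$$E=\int\Big(\frac{|\nabla v|^2}2+\frac{\kappa v^2}2-\frac{|v|^{p+1}}{p+1}\Big)\varrho,\quad I=\int v^2\varrho,\quad W=\int v_s^2\varrho,\quad G=\int|v|^{p+1}\varrho.$$
Multiplying the equation by $v_s\varrho$ and by $v\varrho$, as in [6, Proposition 2.1], gives
$$E'\le-W+\int Fv_s\varrho,\qquad\frac12I'=\int vv_s\varrho=-2E+\frac{p-1}{p+1}G+\int Fv\varrho.$$
The omitted boundary term $-\frac14\int|\nabla v|^2(y\cdot n)\varrho$ is nonpositive by convexity. These computations extend to $W^{1,2}_m$ solutions by mollifying $u$ in $t$.

For each $\varepsilon>0$ we have $I\le\varepsilon G+C_\varepsilon$. The second identity therefore implies, with a fixed $c>0$ and any $\delta>0$,
$$cG\le2E+\delta W+C_\delta,\qquad\tfrac12I'\ge-2E+cG-C.\tag{4.2}$$
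Taking $\delta$ small, we obtain
$$E'\le-\tfrac12W+Ce^{-2s}(1+I)\le-\tfrac14W+Ce^{-2s}(1+E_+).$$
The initial energy is bounded. Hence $E\le C$, and $E(s')\le E(s)+C$ for $s'\ge s$. If $E(s)$ were sufficiently negative, (4.2) would give $I'\ge1+c'I^{(p+1)/2}$ from then on, and $I$ would blow up at a finite $s$. Thus $|E|\le C$, $\int W\,ds\le C$, and $\int_s^{s+1}G\le C$.

Now take $b=t+\lambda^2$. Use $\int|\nabla v|^2\varrho\le C(1+G)$ and the fact that $\partial_tu$ corresponds to $e^{(\kappa+1)s}(v_s+\frac12y\cdot\nabla v+\kappa v)$. This yields the scale-invariant bound
$$\int_{Q_\lambda(t,a)}\big(|\partial_tu|^2+\lambda^{-2}|u|^{p+1}\big)\le C\lambda^{d-2-4\kappa}\qquad\text{for }\lambda^2\le\min\{t,T-t\}.\tag{4.3}$$
The exponent is negative by A2.

**Step 2: Rescaling.** Suppose that $(T-t_n)^\kappa\|u_n(t_n)\|_\infty\to\infty$. We may assume that $t_n$ maximizes this quantity over $[0,t_n]$. Then
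$$|u_n|\le M_n:=\|u_n(t_n)\|_\infty=|u_n(t_n,x_n)|\quad\text{for }t\le t_n,$$
and $t_n\ge t_0$ for large $n$. Rescale at $(t_n,x_n)$ by $\rho_n=M_n^{-1/(2\kappa)}$. A subsequence converges locally uniformly on $(-\infty,0]\times\mathbb R^d$ to a function $V$ with $|V(0,0)|=1$.

Since $(T-t_n)/\rho_n^2\to\infty$, the limit satisfies (4.3) on every $Q_\lambda$. Letting $\lambda\to\infty$ gives first $\partial_sV=0$ and then $V=0$, a contradiction. ∎

### 4.2 ODE Behavior

We use the following Liouville theorem, which requires no sign condition.

**Theorem 4.2 (Merle and Zaag [15, Theorem 1]).** *Assume A2. If $v_s=\Delta v+|v|^{p-1}v$ on $(-\infty,0)\times\mathbb R^d$ and $|v(s,y)|\le C|s|^{-\kappa}$, then $v$ does not depend on $y$.*

**Lemma 4.3.** *For each $\varepsilon>0$ there is $M_\varepsilon$ such that every $u\in\mathcal S(L)$ satisfies, wherever $|u|\ge M_\varepsilon$,*
$$\big|\partial_tu-|u|^{p-1}u\big|\le\varepsilon|u|^p,\qquad|\nabla u|\le\varepsilon|u|^{\frac{p+1}2},\qquad|\nabla\partial_tu|\le\varepsilon|u|^{\frac{3p-1}2}.$$

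*Proof.* Let $\rho(\xi)$ be the largest $\rho\le1$ such that $|u|\le\rho^{-2\kappa}$ on $Q_\rho(\xi)\cap\{t\ge0\}$. If $\rho(\xi)<1$, there is $\xi'\in Q_{\rho(\xi)}(\xi)$ with $|u(\xi')|=\rho(\xi)^{-2\kappa}$.

**Step 1: Limits of rescalings.** Consider solutions $u_n$ and points $\xi_n$ with $\rho(\xi_n)\to0$. The times of these points are eventually at least $t_0$. The rescalings $v_n$ at $\xi_n$ by $\rho(\xi_n)$ are bounded by $1$ on $Q_1$. By Lemma 4.1, they are bounded by $C|s|^{-\kappa}$ for $s<0$. A subsequence converges to some $v$, locally uniformly for $s<0$ and uniformly on $Q_{1/2}$.

After a rotation, the limiting domain is a product of lines and half-lines. Odd reflection and Theorem 4.2 show that $v=v(s)$ solves $v'=|v|^{p-1}v$. They also show that $v=0$ unless the limiting domain is $\mathbb R^d$. In particular, $|v(s)|\le|v(0)|$.

**Step 2: The limit is not small.** Call $\xi$ *bad* if $|u(\xi)|\le\frac12\rho(\xi)^{-2\kappa}$. We claim that there is $\rho_0>0$ such that every bad point with $\rho(\xi)\le\rho_0$ satisfies
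$$\rho(\xi')^{2\kappa}\le\tfrac12\rho(\xi)^{2\kappa}.\tag{4.4}$$
Otherwise, apply Step 1 to a sequence of counterexamples. Its limit has $|v|\le\frac12$. But $|v_n|=1$ at the image of $\xi_n'$, and $|v_n|\le2$ on a backward cylinder of fixed size about that image. By the Hölder estimate, $|v_n|\ge\frac34$ at a point that is earlier by a fixed amount of time. This contradicts the convergence for $s<0$.

By (4.4), the point $\xi'$ is again bad. Iterating produces points with nonincreasing times at which $|u|\to\infty$, which is impossible. So no point with $\rho(\xi)\le\rho_0$ is bad.

**Step 3: Conclusion.** If $|u_n(\xi_n)|\to\infty$, then $\rho(\xi_n)\to0$, and the limit in Step 1 has $|v(0)|\ge\frac12$. The limiting domain is therefore $\mathbb R^d$. Interior estimates for (1.1) and (4.1) give convergence of $\nabla v_n$, $\partial_sv_n$ and $\nabla\partial_sv_n$ at the origin. The three inequalities are scale invariant and hold strictly for $v$, which proves the lemma. ∎

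### 4.3 The Blow-Up Set

Fix $M\ge\max\{1,M_{1/2}\}$ larger than the bound for $|u|$ on $[0,t_0]$, and let
$$\Theta(s)=\operatorname{sgn}(s)\,(M^{1-p}-|s|^{1-p})_+.$$
By Lemma 4.3, the functions $\Theta(u)$ are uniformly Lipschitz, so they extend to $\overline{D_T}$. Define
$$\Sigma_\pm=\{a:\Theta(u)(T,a)=\pm M^{1-p}\},\qquad\Sigma=\Sigma_+\cup\Sigma_-,\qquad\mathfrak s=\pm1\text{ on }\Sigma_\pm.$$
The sets $\Sigma_\pm$ are disjoint compact subsets of $D$. The source is admissible exactly when $\Sigma=\emptyset$.

**Lemma 4.4 (Compactness).** *Let $u_n\in\mathcal S(L)$ have data with $g_n\to g$ and $q'_{0,n}\to q_0'$ uniformly. Then $u_n$ converges uniformly on each $D_{T'}$, $T'<T$, to the solution $u\in\mathcal S(L)$ with the limiting data. Moreover:*

1. *Outside any neighborhood of $\{T\}\times\Sigma$, the $u_n$ are uniformly bounded for large $n$.*
2. *For each $K$ there is a neighborhood of $\{T\}\times\Sigma_\pm$ on which $\pm u_n\ge K$ for large $n$.*

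*Proof.* Convergence follows from Lemma 4.1, parabolic estimates and uniqueness. Since the $\Theta(u_n)$ are uniformly Lipschitz, they converge to $\Theta(u)$ uniformly on $\overline{D_T}$. This gives both assertions. ∎

**Lemma 4.5.** *If $u\in\mathcal S(L)$, $\Sigma\ne\emptyset$ and $p\le1+2r/d$, then $\mathcal M(u)=\infty$.*

*Proof.* Let $Y=\max\{|u|,M\}^{1-p}$. By Lemma 4.3, $Y$ is Lipschitz in $t$ and $\sqrt Y$ is Lipschitz in $x$. For $a\in\Sigma$ it follows that $Y\le C(T-t+|x-a|^2)$. Hence, for small $\lambda$,
$$\int_{Q_\lambda(T,a)}|u|^{p+r-1}\ge c\lambda^{d-2\kappa r}.$$
The right side does not tend to zero with $\lambda$, so $|u|^{p+r-1}$ is not integrable. ∎

## 5 The Linearized PDE and the Adjoint near Blow-Up

### 5.1 Regularity of the Normalized Sensitivity

Choose a smooth, odd, nondecreasing function $\chi$ with $\chi=0$ on $[-M,M]$ and $\chi=1$ on $[2M,\infty)$. For $u\in\mathcal S(L)$, set
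$$\Psi=1+\chi(u)\partial_tu,\qquad Z\phi=\frac{A^{-1}\phi}{\Psi}.$$
By Lemma 4.3, $\Psi$ is comparable to $1+|u|^p$, and $\Psi/|u|^p\to1$ uniformly as $|u|\to\infty$.

**Lemma 5.1.** *The functions $Z\phi$, with $u\in\mathcal S(L)$ and $\|\phi\|_\infty\le1$, extend to a bounded and equicontinuous family on $\overline{D_T}$. In the situation of Lemma 4.4, $Z_n\to Z$ in operator norm from $L_\infty(D_T)$ to $C(\overline{D_T})$.*

*Proof.* For $\psi=\chi$ or $\psi=\chi^2$, equation (4.1) gives
$$A\big(\psi(u)\partial_tu\big)=\psi\,\partial_tg+\big(\psi'(q(u)+g)-\psi''|\nabla u|^2\big)\partial_tu-2\psi'\,\nabla u\cdot\nabla\partial_tu.\tag{5.1}$$
This is bounded, because $\psi'$ and $\psi''$ vanish unless $M\le|u|\le2M$. Therefore $|A\Psi|\le C+|q'(u)|\le C\Psi$. By Lemmas 4.1 and 4.3, the field $b=2\nabla\Psi/\Psi$ satisfies
$$|b|\le\varepsilon(T-t)^{-1/2}+C_\varepsilon\qquad\text{for every }\varepsilon>0.$$

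The function $z=Z\phi$ has zero initial and lateral data and solves
$$\partial_tz-\Delta z-b\cdot\nabla z+\frac{A\Psi}\Psi z=\frac\phi\Psi.$$
The maximum principle gives $|z|\le C$. Duhamel's formula then gives
$$\|\nabla z(t)\|_\infty\le C\int_0^t(t-s)^{-1/2}\big(1+\|b(s)\|_\infty\|\nabla z(s)\|_\infty\big)ds.$$
Choose $T_1<T$ such that $|b|\le2\varepsilon(T-t)^{-1/2}$ after $T_1$. Before $T_1$, linear estimates give $|\nabla z|\le C_\varepsilon$. Since
$$\int_0^t(t-s)^{-1/2}(T-s)^{-3/4}ds\le C(T-t)^{-1/4},$$
the finite quantity $X(t)=\sup_{s\le t}(T-s)^{1/4}\|\nabla z(s)\|_\infty$ satisfies $X\le C_\varepsilon+C\varepsilon X$. Fixing $\varepsilon$ small gives $X\le C$. Consequently
$$|\partial_tz-\Delta z|\le C(T-t)^{-3/4}.$$

Split this source at $t=T-\delta$. For fixed $\delta$, the earlier part produces an equicontinuous family. The later part contributes at most $C\delta^{1/4}$. This proves equicontinuity.

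On each $D_{T'}$ we have $A_n^{-1}\to A^{-1}$ in norm. We also have $\Psi_n\to\Psi$ uniformly there by interior estimates, because the supports of $\chi(u_n)$ stay away from the parabolic boundary. Equicontinuity extends the convergence of $Z_n$ up to $t=T$. ∎

### 5.2 Concentration of the Adjoint

Suppose that $\Sigma\neq\emptyset$. For a probability measure $\pi$ on $\Sigma$, define a finite signed measure $\nu_\pi$ on $\overline{D_T}$ by
$$\int\phi\,d\nu_\pi=\int_\Sigma\mathfrak s(a)\,(Z\phi)(T,a)\,d\pi(a),\qquad\phi\in C(\overline{D_T}).\tag{5.2}$$
The set $\mathcal N$ of these measures is bounded, convex and weak-$*$ compact.

**Lemma 5.2.** *No element of $\mathcal N$ is zero. If $\Sigma_+$ or $\Sigma_-$ is empty, each element of $\mathcal N$ has a sign.*

*Proof.* By (5.1), $\phi_0=A(\chi(u)^2\partial_tu)$ is bounded. Moreover, $Z\phi_0=\chi(u)^2\partial_tu/\Psi$ equals $\mathfrak s$ on $\{T\}\times\Sigma$. Approximate $\phi_0$ almost everywhere by uniformly bounded continuous functions $\phi_j$. Then $Z\phi_j\to Z\phi_0$ uniformly on each $D_{T'}$, and hence on $\overline{D_T}$ by Lemma 5.1. Thus $\int\phi_j\,d\nu_\pi\to1$. The second assertion holds because $Z$ preserves positivity. ∎

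**Lemma 5.3.** *In Lemma 4.4, suppose that the $g_n$ are admissible and $\mathcal M(u)=\infty$. Then $\mathcal M(u_n)\to\infty$, the functions $\widehat u[g_n]/\mathcal M(u_n)$ are bounded in $L_1$ for large $n$, and all their weak-$*$ limit points lie in $\mathcal N$.*

*Proof.* Fatou's lemma gives $\mathcal M(u_n)\to\infty$. By Lemma 4.4, any subsequence has a further subsequence along which
$$|u_n|^{p+r-1}/\mathcal M(u_n)\rightharpoonup\delta_T\otimes\pi$$
for a probability measure $\pi$ on $\Sigma$. Since $h$ is bounded, for every $\varepsilon>0$ we have
$$\big|\ell(u_n-h)\Psi_n-\operatorname{sgn}(u_n)|u_n|^{p+r-1}\big|\le\varepsilon|u_n|^{p+r-1}+C_\varepsilon.$$
By (2.1), $\int\widehat u[g_n]\phi=\int\ell(u_n-h)\Psi_nZ_n\phi$. Lemma 5.1 now gives the $L_1$ bound. Together with Lemma 4.4(2), it identifies the limit as $\nu_\pi$. ∎

## 6 Training up to the Critical Exponent

### 6.1 The Gradient Repels the Trajectory from Blow-Up

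**Proposition 6.1.** *Let $(g_\tau)_{\tau<\bar\tau}$ be a $C^1$ curve of admissible sources in $C(\overline{D_T})$, bounded in $\|\cdot\|_{\rm Lip}$, with $\partial_\tau g_\tau=-T_{B_\tau}\widehat u[g_\tau]$ for continuous kernels $B_\tau$. Suppose that $g_\tau\to\bar g$ and $B_\tau\to\bar B$ uniformly as $\tau\uparrow\bar\tau$. Let $\bar u$ be the solution with source $\bar g$, and suppose that its blow-up set $\Sigma$ is nonempty. If*
$$\mathcal Q(\nu):=\iint\bar B\,d\nu\,d\nu>0\qquad\text{for all }\nu\in\mathcal N,$$
*then $\mathcal M(\bar u)<\infty$.*

*Proof.* Suppose that $\mathcal M(\bar u)=\infty$. Write $u_\tau=u[g_\tau]$ and $m_\tau=\mathcal M(u_\tau)$, and let $Z$ be the operator of $\bar u$. The set $\mathcal K=T_{\bar B}\mathcal N$ is convex and compact in $C(\overline{D_T})$, and $\mathcal Q\ge c_0>0$ on $\mathcal N$. Lemma 5.3 implies
$$\operatorname{dist}\big(-\partial_\tau g_\tau/m_\tau,\ \mathcal K\big)\to0\qquad\text{as }\tau\uparrow\bar\tau.\tag{6.1}$$

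For $a\in\Sigma$ and $\tau$ close to $\bar\tau$, put $V_\tau(a)=\kappa|u_\tau(T,a)|^{1-p}$. This function is continuous and positive on $\Sigma$. By Lemma 4.4, it tends to zero uniformly, and $u_\tau(T,a)$ has the sign $\mathfrak s(a)$. We have $\partial_\tau u_\tau=\Psi_\tau Z_\tau\partial_\tau g_\tau$, and $\|\partial_\tau g_\tau\|_\infty\le Cm_\tau$ by (6.1). Since $Z_\tau\to Z$ in norm and $\Psi_\tau/|u_\tau|^p\to1$ on $\{T\}\times\Sigma$,
$$\partial_\tau V_\tau(a)=-\mathfrak s(a)\,(Z\partial_\tau g_\tau)(T,a)+o(m_\tau)\qquad\text{uniformly on }\Sigma.\tag{6.2}$$

Let $\tau_1<\tau_2<\bar\tau$ and $\lambda=\int_{\tau_1}^{\tau_2}m_\tau\,d\tau$. Average (6.1) with the weight $m_\tau/\lambda$. Because $\mathcal K$ is convex, there is a probability measure $\pi$ on $\Sigma$, depending on $\tau_1$ and $\tau_2$, with
$$g_{\tau_1}-g_{\tau_2}=\lambda\big(T_{\bar B}\nu_\pi+o(1)\big).$$
The error tends to zero in the supremum norm as $\tau_1\uparrow\bar\tau$, uniformly in $\tau_2$.

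Integrate (6.2) over $[\tau_1,\tau_2]$, and then against this same measure $\pi$. By (5.2),
$$\int_\Sigma(V_{\tau_2}-V_{\tau_1})\,d\pi=\int(g_{\tau_1}-g_{\tau_2})\,d\nu_\pi+o(\lambda)=\lambda\big(\mathcal Q(\nu_\pi)+o(1)\big).$$
Fix $\tau_1$ so close to $\bar\tau$ that the right side is positive for all $\tau_2$. Then
$$\max_\Sigma V_{\tau_2}\ge\min_\Sigma V_{\tau_1}>0\qquad\text{for all }\tau_2\in(\tau_1,\bar\tau).$$
This contradicts $V_{\tau_2}\to0$. ∎

### 6.2 Global Well-Posedness of the Training Dynamics

*Proof of Theorem 1.1.* **Part 1.** Suppose that $\mathcal T^*<\infty$. By Lemmas 3.1 and 3.2, $g^*_\tau$ converges in the Lipschitz norm to an inadmissible source $\bar g$. By Lemma 4.4, its solution $\bar u$ exists on $[0,T)$, and $\Sigma\ne\emptyset$. Lemmas 3.1 and 5.2 verify the hypothesis of Proposition 6.1. Hence $\mathcal M(\bar u)<\infty$, contrary to Lemma 4.5.

**Part 2.** The path $\{g^*_\tau:\tau\le\mathcal T\}$ is compact. So there is $\delta>0$ such that every $g$ with $\|g-g^*_\tau\|_\infty\le\delta$ is admissible and satisfies
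$$\|\widehat u[g]\|_{L_1}\le C,\qquad\|u[g]-u^*_\tau\|_\infty+\|\widehat u[g]-\widehat u^*_\tau\|_{L_1}\le C\|g-g^*_\tau\|_\infty.$$
Let $e(\tau)=\|g^N_{\theta_\tau}-g^*_\tau\|_\infty$. Work on the event of Lemma 3.3 with $K=C\mathcal T$ and accuracy $\varepsilon'$. As long as $e\le\delta$ and $\tau\le\mathcal T$, equations (1.5) and (1.6) give $e(\tau)\le C'\varepsilon'+C'\int_0^\tau e$. Grönwall's inequality yields $e\le C''\varepsilon'$, which is less than $\delta$ for small $\varepsilon'$. Lemma 3.2 then gives $\mathcal T^N>\mathcal T$, and the estimate for the states follows.

**Part 3.** Suppose that $\mathcal T^N<\infty$, and let $\bar\theta$ be the limit from Lemma 3.2. Its source is inadmissible, hence nonzero by A4, so $\bar c^{\,i}\ne0$ for some $i$. Suppose that $\Sigma_+$ or $\Sigma_-$ is empty. By Lemma 5.2, each $\nu\in\mathcal N$ is nonzero and has a sign. Keeping only the derivative with respect to the bias of neuron $i$, we find
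$$\mathcal Q(\nu)\ge\frac1N\Big(\bar c^{\,i}\int\sigma'\big(\bar w^i\cdot(\xi,1)\big)\,d\nu\Big)^2>0.$$
Proposition 6.1 again contradicts Lemma 4.5. Thus both $\Sigma_+$ and $\Sigma_-$ are nonempty, and Lemma 4.4 finishes the proof. ∎

**Remark 6.2.** Part 3 also covers $q(u)=u^2$ with $r=2$ and $d\le4$. On a finite training interval the sources are bounded, so the states are bounded below. One may therefore modify $q$ at very negative values so that A3 holds. For this equation, training a tanh network of any width never breaks down.

### 6.3 Behavior as the Training Time Tends to Infinity

*Proof of Theorem 1.3.* Suppose that $\|g^*_{\tau_n}\|_{\mathcal H}$ is bounded along some sequence $\tau_n\to\infty$. By (3.1), after moving each $\tau_n$ by at most one, we may also assume $\|\partial_\tau g^*_{\tau_n}\|_{\mathcal H}\to0$. A subsequence of $g^*_{\tau_n}$ converges to some $g^\dagger$, weakly in $\mathcal H$ and uniformly.

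If $g^\dagger$ were inadmissible, Lemmas 3.1, 4.5, 5.2 and 5.3 would give $\|\partial_\tau g^*_{\tau_n}\|_\infty\to\infty$. So $g^\dagger$ is admissible and $T_{B_0}\widehat u[g^\dagger]=0$. Hence $\widehat u[g^\dagger]=0$ and $u[g^\dagger]=h$.

Let $\|g-g^\dagger\|_\infty\le\delta$ with $\delta$ small, and put $u=u[g]$ and $e=u-h$. Then
$$Ae=g-g^\dagger+\big[q(u)-q(h)-q'(u)e\big].$$
The bracket is at most $C\delta|e|$ in absolute value, and $A^{-1}$ is uniformly bounded on $L_r$. Thus $\|A^{-1}(g-g^\dagger)-e\|_{L_r}\le\frac12\|e\|_{L_r}$. By (2.1), while the trajectory stays in this neighborhood,
$$\frac d{d\tau}\|g^*_\tau-g^\dagger\|_{\mathcal H}^2\le-r\mathcal J(g^*_\tau).\tag{6.3}$$

Let $K=\sup_n\|g^*_{\tau_n}-g^\dagger\|_{\mathcal H}$. The set
$$\{g:\|g-g^\dagger\|_{\mathcal H}\le K,\ \|g-g^\dagger\|_\infty=\delta\}$$
is compact in $C(\overline{D_T})$, and $\mathcal J$ is positive on it, so $\mathcal J$ has a positive lower bound there. Since $\mathcal J(g^*_\tau)\downarrow0$, inequality (6.3) shows that the trajectory cannot leave the neighborhood after $\tau_n$ when $n$ is large. As $\delta$ is arbitrary, $g^*_\tau\to g^\dagger$ and $u^*_\tau\to h$ uniformly. Finally, (6.3) shows that the decreasing function $\mathcal J(g^*_\tau)$ is integrable, so it is $o(1/\tau)$. ∎

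## 7 Breakdown above the Critical Exponent

In Section 7.1 we take $D=\mathbb B_1$, $T=1$ and $f=0$. Fix $\Gamma>1$ such that no source $g\ge\Gamma-1$ is admissible when $|q_0'|\le1$. Such a $\Gamma$ exists by Kaplan's argument [11]. Indeed, $u\ge0$ for such a source, and its average $y$ against the first Dirichlet eigenfunction satisfies
$$y'\ge y^p-(\lambda_1+1)y+\Gamma-1.$$
For large $\Gamma$, this forces blow-up before time $1$.

### 7.1 A Uniform Bound near Constant Sources

We first record that a small drift of critical size does not destroy compactness at the final time.

**Lemma 7.1.** *Let $z_j$ be continuous on $Q_1$ and locally in every $W^{1,2}_m$ in its interior. Suppose that $|z_j|\le1$ and*
$$|b_j|+|\partial_sz_j-\Delta z_j-b_j\cdot\nabla z_j|\le\varepsilon_j|s|^{-1/2},\qquad\varepsilon_j\to0.$$
*Then a subsequence converges to a solution $z$ of the heat equation, locally uniformly in the interior of $Q_1$ and uniformly on $Q_{1/2}$.*

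*Proof.* Interior estimates give the first convergence. The limit is bounded and caloric, so it is smooth on $Q_{3/4}$. For $|y_0|\le\frac12$, compare $\pm(z_j-z)$ on $[-\delta,0)\times\mathbb B_{1/4}(y_0)$ with
$$\sup_{\mathbb B_{3/4}}|(z_j-z)(-\delta,\cdot)|+32\big(|y-y_0|^2+2d(s+\delta)\big)+C\varepsilon_j\big(\sqrt\delta-\sqrt{|s|}\big).$$
For large $C$ this is a supersolution, and it dominates on the parabolic boundary. Evaluating at $y=y_0$ gives
$$\limsup_j\sup_{[-\delta,0]\times\mathbb B_{1/2}}|z_j-z|\le64d\delta.$$
Now let $\delta\to0$. ∎

**Proposition 7.2.** *Let $p>1+2r/d$. There are $\varepsilon_0\in(0,1)$ and $C<\infty$ such that $\mathcal M(u[g])\le C$ whenever $|q_0'|\le\varepsilon_0$, the source $g$ is admissible, and $\|g-\gamma\|_{\rm Lip}\le\varepsilon_0$ for some constant $\gamma\in[0,\Gamma]$.*

*Proof.* Otherwise there are bounded solutions $u_n$ with $\mathcal M(u_n)\to\infty$, $\|q_{0,n}'\|_\infty\to0$ and $\|g_n-\gamma\|_{\rm Lip}\to0$ for some $\gamma\in[0,\Gamma]$. By Lemma 4.4, they converge to an unbounded solution $U\ge0$ of $\partial_tU-\Delta U=U^p+\gamma$ on $[0,1)$. In particular $\gamma>0$. The function $U$ is radial and radially nonincreasing.

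**Step 1: The radial solution.** We adapt the argument of [5]. Let $\omega=-\partial_{|x|}U/|x|\ge0$. Regard $U$ and $\omega$ as radial functions on the unit ball of $\mathbb R^{d+2}$, whose Laplacian we denote by $\Delta'$. Then
$$(\partial_t-\Delta')\omega=pU^{p-1}\omega,\qquad(\partial_t-\Delta')U=U^p+\gamma+2\omega.$$
The function $U$ dominates the solution of the linear heat equation with source $\gamma$. Hopf's lemma therefore gives $\omega\ge c>0$ on the lateral boundary for $t\in[\frac12,1)$. The strong maximum principle gives $\min\omega(\frac12,\cdot)>0$.

For $1<k<p$, put $j(t)=j_0e^{-Kt}$ with $0<j_0\le1$, and let $X=\omega-j(1+U)^k$. Then
$$\big(\partial_t-\Delta'-pU^{p-1}+2jk(1+U)^{k-1}\big)X\ge j(1+U)^k\Big[K+(p-k)U^{p-1}-k\gamma-2k(1+U)^{k-1}\Big].$$
Choose $K$ so that the bracket is nonnegative. Then choose $j_0$ so that $X\ge0$ at $t=\frac12$ and on the lateral boundary. The maximum principle yields
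$$-\partial_{|x|}U\ge c|x|(1+U)^k,\qquad\text{and hence}\qquad U\le C|x|^{-2/(k-1)},\tag{7.1}$$
for $t\in[\frac12,1)$. Thus $\Sigma=\{0\}$. We now fix $k=p-(p-1)/8$.

**Step 2: The slope of the level sets.** By Lemma 4.4, there is a small $\rho_1$ such that $u_n,U\ge M$ on $Q_{\rho_1}(1,0)$ for large $n$. On this cylinder define
$$\zeta_n=\frac{\nabla u_n}{\partial_tu_n},\qquad\zeta=\frac{\nabla U}{\partial_tU},\qquad\zeta(1,0)=0.$$
Lemma 4.3 gives
$$|\zeta_n|\le u_n^{-1/(2\kappa)},\qquad|\zeta|\le U^{-1/(2\kappa)}.\tag{7.2}$$
These bounds control a neighborhood of $(1,0)$, and interior estimates apply elsewhere. So $\zeta$ is continuous and $\zeta_n\to\zeta$ uniformly on the cylinder. By (4.1),
$$\partial_t\zeta_n-\Delta\zeta_n=b_n\cdot\nabla\zeta_n+F_n,\qquad b_n=\frac{2\nabla\partial_tu_n}{\partial_tu_n},\qquad F_n=\frac{\nabla g_n-\zeta_n\partial_tg_n}{\partial_tu_n},$$
and $\|F_n\|_\infty\to0$. For each $\varepsilon>0$, Lemmas 4.1, 4.3 and 4.4 give
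$$|b_n|\le\varepsilon(1-t)^{-1/2}\tag{7.3}$$
on a sufficiently small cylinder about $(1,0)$, for all large $n$. The same statements hold for $\zeta$, with $F=0$.

**Step 3: Improvement of flatness.** Choose $\delta\in(0,1)$ with
$$2\kappa r(1+\delta)<d.$$
This is where the hypothesis $p>1+2r/d$ is used.

There is $C_0\ge1$ with the following property. Every $\mathbb R^d$-valued caloric function $z$ with $|z|\le1$ in $Q_1$ and $z(0,0)=0$ satisfies $|z-Hy|\le C_0\vartheta^2$ on $Q_\vartheta$ for $\vartheta\le\frac12$, where $H=\nabla z(0,0)$ and $\|H\|\le C_0$. Fix $\vartheta=1/(4C_0)$. Then fix $0<\eta\le\vartheta/2$ with $(1-C_0\eta)^{-1}\le\min\{2,\vartheta^{-\delta}\}$.

Say that $\zeta_n$ is *flat at $(a,\rho)$ with matrix $P$* if
$$\big|P\big(\zeta_n(t,x)-\zeta_n(1,a)\big)-(x-a)\big|\le\eta\rho\qquad\text{on }Q_\rho(1,a).$$
Suppose that this holds, that (7.3) holds on $Q_\rho(1,a)$, and that $\rho\|P\|\|F_n\|_\infty\le\varepsilon$. The function
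$$z(s,y)=\frac{P\big(\zeta_n(1+\rho^2s,a+\rho y)-\zeta_n(1,a)\big)-\rho y}{\eta\rho}$$
satisfies $|z|\le1$ on $Q_1$, $z(0,0)=0$, and
$$\partial_sz-\Delta z-\rho b_n\cdot\nabla z=\eta^{-1}\rho\,(b_n+PF_n),\qquad|\rho b_n|\le\varepsilon|s|^{-1/2}.$$
By Lemma 7.1, applied to each component, we can fix $\varepsilon=\varepsilon(d,\eta)$ so small that $|z-Hy|\le2C_0\vartheta^2$ on $Q_\vartheta$ for some matrix with $\|H\|\le C_0$.

It follows that $\zeta_n$ is flat at $(a,\vartheta\rho)$ with the matrix $P'=(I+\eta H)^{-1}P$, because the new error is at most $4C_0\vartheta^2\eta\rho=\eta\vartheta\rho$. Also $\|P'\|\le\vartheta^{-\delta}\|P\|$, so $\vartheta\rho\|P'\|\le\rho\|P\|$. The step can therefore be repeated indefinitely.

**Step 4: Flatness at one scale.** Let $S(\rho)=\max_{Q_\rho(1,0)}|\zeta|$. Evaluate $\zeta$ at $t=1-\rho^2$ and $|x|=\rho$. By (7.1) and Lemmas 4.1 and 4.3,
$$S(\rho)\ge c\rho^{1+2\kappa(p-k)}=c\rho^{5/4}.$$
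Thus $S(\rho)\rho^{-3/2}\to\infty$ as $\rho\to0$. Let $\lambda_j$ maximize this quantity on $[1/j,\rho_1]$. Then $\lambda_j\to0$, and the functions
$$z_j(s,y)=\zeta(1+\lambda_j^2s,\lambda_jy)/S(\lambda_j)$$
satisfy $\max_{Q_1}|z_j|=1$ and $\max_{Q_\Lambda}|z_j|\le\Lambda^{3/2}$ for $1\le\Lambda\le\rho_1/\lambda_j$.

By (7.3) and Lemma 7.1, a subsequence converges locally uniformly on $(-\infty,0]\times\mathbb R^d$ to a caloric function with the same bounds. Its growth is subquadratic and it vanishes at the origin, so it is linear in $y$ and independent of $s$. Since $\zeta$ points radially inward, the limit is $-y$.

Hence there are an arbitrarily small $\rho>0$ and a matrix $P=-\rho S(\rho)^{-1}I$ such that $|P\zeta-x|\le\eta\rho/4$ on $Q_{2\rho}(1,0)$. Fix them so that (7.3) holds on this cylinder for large $n$. For all large $n$, the hypotheses of Step 3 then hold at $(a,\rho)$ for every $|a|\le\rho$.

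**Step 5: Conclusion.** Let $x\ne a$ lie in $\mathbb B_{\rho/2}$, and choose $i\ge0$ with $\vartheta^{i+1}\rho<|x-a|\le\vartheta^i\rho$. Flatness at $(a,\vartheta^i\rho)$ gives
$$\vartheta^{-i\delta}\|P\|\,|\zeta_n(1,x)-\zeta_n(1,a)|\ge\tfrac12|x-a|.$$
Therefore $|\zeta_n(1,x)-\zeta_n(1,a)|\ge c|x-a|^{1+\delta}$, with $c$ independent of $n$.

By (7.2), the set $\{x\in\mathbb B_{\rho/2}:u_n(1,x)>\lambda\}$ has diameter at most $C\lambda^{-1/(2\kappa(1+\delta))}$. Its measure is then at most $C\lambda^{-r'}$, where $r'=d/(2\kappa(1+\delta))>r$. Using $u_n^p\le2\partial_tu_n$, we conclude that
$$\int_{Q_{\rho/2}(1,0)}u_n^{p+r-1}\le\frac2r\int_{\mathbb B_{\rho/2}}u_n(1,x)^r\,dx\le C.$$
Outside this cylinder the $u_n$ are uniformly bounded. This contradicts $\mathcal M(u_n)\to\infty$. ∎

**Remark 7.3 (The loss does not detect blow-up).** Step 1 is valid for every $p$ satisfying A2. Take $q_0=0$ and let $\gamma^*$ be the supremum of the admissible positive constants. Its solution $U$ blows up at time $1$. By (7.1) and Lemma 4.1,
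$$U\le C(1-t+|x|^2)^{-1/(k-1)}\qquad\text{for every }1<k<p.$$
Hence $U\in L_r$ when $p>1+2r/(d+2)$. Since $0\le u[\gamma]\le U$, the loss stays bounded as $\gamma\uparrow\gamma^*$. This range includes $d=r=2$ and $p=3$.

### 7.2 Construction of the Targets

*Proof of Theorem 1.2.* **Step 1: Scaling.** Rescale $u$ and $h$ at the origin by $R\le1$, and replace $g$ by $R^{2\kappa p}g(R^2t,Rx)$. We are then in the setting of Section 7.1, and $|q_0'|\le CR^2\le\varepsilon_0$ for small $R$.

After multiplying the training time by a positive constant depending on $R$, both (1.5) and (1.6) take the form
$$\partial_\tau g_\tau=-T_{\widetilde B_\tau}\widehat u[g_\tau].$$
Here $\widetilde B_\tau$ is the original kernel in the new variables, divided by the constant $B_0(0,0)>0$. By Lemma 3.3, for every $v\in L_1$,
$$\|g_0\|_{\rm Lip}\le\frac{\varepsilon_0}4,\qquad\widetilde B_\tau(0,0)\ge\frac12,\qquad\Big\|T_{\widetilde B_\tau}v-\widetilde B_\tau(0,0)\int v\Big\|_{\rm Lip}\le C_1R\|v\|_{L_1},\tag{7.4}$$
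with $C_1$ independent of $R$. At infinite width, (7.4) always holds. At finite width it holds, and $g_0$ is admissible, with probability tending to one, as long as $\int_0^\tau\|\widehat u[g_s]\|_{L_1}ds\le7\Gamma$. We work on this event, and take $R$ so small that $6\Gamma C_1R\le\varepsilon_0/4$.

**Step 2: The targets.** Let $g$ be any source covered by Proposition 7.2, and let $u=u[g]$. Define
$$a_\pm=\int_{D_T}\big(\ell(h-u)\big)_\pm\,A^{-1}1.$$
By (2.1) and the maximum principle,
$$-\int\widehat u[g]=a_+-a_-,\qquad\|\widehat u[g]\|_{L_1}\le a_++a_-.$$
Lemma 5.1 gives $A^{-1}1\le C(1+|u|^p)$. If $h\ge-1$, Proposition 7.2 therefore yields $a_-\le C_2$, with $C_2$ independent of $h$ and $g$.

By comparison, there are $t_1\in(0,1)$ and $c>0$, independent of $g$, such that $|u|\le1$ and $A^{-1}1\ge c$ on $O=(t_1/2,t_1)\times\mathbb B_{1/2}$. So there is $\Lambda$ such that $h\ge\Lambda$ on $O$ implies $a_+\ge2C_2+1$. Let
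$$\mathcal O=\big\{h\in L_\infty:\operatorname*{ess\,inf}h>-1,\ \operatorname*{ess\,inf}_Oh>\Lambda\big\}.$$
This set is open. For $h\in\mathcal O$ and all sources $g$ as above,
$$-\int\widehat u[g]\ge\max\big\{1,\tfrac13\|\widehat u[g]\|_{L_1}\big\}.\tag{7.5}$$

The set $\mathcal O$ contains some $h_0\in C_c^\infty(D_T)$. This is the state of the continuous admissible source $\partial_th_0-\Delta h_0-q(h_0)$. Approximating that source by Lemma 3.1 gives a finite network whose state lies in $\mathcal O$.

**Step 3: The trajectory.** Set
$$\gamma_\tau=-\int_0^\tau\widetilde B_s(0,0)\Big(\int\widehat u[g_s]\Big)ds.$$
Consider the largest initial interval of training on which
$$0\le\gamma_\tau\le\Gamma,\qquad\|g_\tau-\gamma_\tau\|_{\rm Lip}\le\varepsilon_0,\qquad\int_0^\tau\|\widehat u[g_s]\|_{L_1}ds\le7\Gamma.$$
On this interval, (7.4) and (7.5) give $\partial_\tau\gamma_\tau\ge\frac12$ and
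$$\int_0^\tau\|\widehat u[g_s]\|_{L_1}ds\le6\gamma_\tau\le6\Gamma,\qquad\|g_\tau-\gamma_\tau\|_{\rm Lip}\le\frac{\varepsilon_0}4+6\Gamma C_1R\le\frac{\varepsilon_0}2.$$
Moreover $\gamma_\tau<\Gamma$, because $g_\tau\ge\gamma_\tau-1$ is admissible. By continuity, the three conditions hold for the entire lifetime of the flow. Since $\tau\le2\gamma_\tau$, this lifetime is at most $2\Gamma$. Undoing the scaling gives $\mathcal T_0$.

Finally, Lemmas 3.2 and 4.4 show that $\|u^*_\tau\|_\infty\to\infty$ and that $u^*_\tau$ converges pointwise to an unbounded solution $\bar u$. Since $h$ is bounded, Fatou's lemma gives
$$\lim_{\tau\uparrow\mathcal T^*}\mathcal J(g^*_\tau)\ge\frac1r\int_{D_T}|\bar u-h|^r>0.$$
The adjoint stays bounded in $L_1$ because $a_++a_-\le C_h(1+\mathcal M(u^*_\tau))$, which is bounded by Proposition 7.2. ∎
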